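# A Fixed Gate for the Strict $L^p$-Universal Approximation Property, and the Activations That Implement It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios and Zamanlooy showed that a model class which is universal in $L^p$ for finite measures becomes universal in a much finer *strict* $L^p$ topology once its members are cut and pasted along a partition. Their transform is discontinuous and combines arbitrarily many models. We show that one model passed through one fixed continuous gate suffices, under a strictly weaker hypothesis. We then prove a dichotomy valid for every continuous activation $\sigma$. If two conditions on univariate networks hold, a $\sigma$-network with $O(d)$ neurons is such a gate, and $\sigma$-networks of a fixed depth are strictly universal without any transform. If either condition fails, no $\sigma$-network can perform the upgrade, even for the norm topology of an infinite measure. In particular, global and strict $L^p$-universality are equivalent for deep networks. For activations such as ELU and leaky ReLU, the optimal depth is two when $d\ge2$, and the optimal width is $\max\{d+1,D\}$. For analytic activations such as tanh and GELU, we find the exact growth of the measure at which a transform becomes necessary.

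*Keywords:* Universal Approximation, UAP Upgrading, Strict Topologies, Compactly Supported Networks.

## 1 Introduction

The classical universal approximation theorems [3, 7, 12] describe neural networks on compact sets or under finite measures. They give little information about a network far from the origin. Kratsios and Zamanlooy [10] expressed this limitation through two forms of the universal approximation property (UAP). Throughout, $1\le p<\infty$.

**Definition 1.1 (Local and Global $L^p$-UAP).** A class $\mathcal F$ of functions $\mathbb R^d\to\mathbb R^D$ has the *local $L^p$-UAP* if $\mathcal F\cap L^p_\mu$ is dense in $L^p_\mu$ for every finite absolutely continuous Borel measure $\mu$. It has the *global $L^p$-UAP* if the same holds for every absolutely continuous Borel measure that is finite on compact sets.

They also introduced the stronger *strict $L^p$-UAP*, which asks that compactly supported targets be approximated by compactly supported models. Their main theorem [10, Theorem 3.1] states that if $\mathcal F$ has the local $L^p$-UAP, then the *architopes*
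$$\sum_{i=1}^n\beta_if_iI_{K_i}+\beta_0f_0I_{\mathbb R^d\setminus\bigcup_{i\le n}K_i},\qquad f_i\in\mathcal F,\ \beta_i\in\mathbb R,$$
have the strict $L^p$-UAP. Here $(K_i)$ is a partition of $\mathbb R^d$ into compact cells. They further observed that a class of analytic functions never has this property.

An architope is generally discontinuous, so it is not a network even when the $f_i$ are. The same authors later obtained strict $L^1$-universality, with rates, from piecewise linear activations and bilinear pooling layers, for $d$ a power of two [11]. Compactly supported networks with two hidden layers are available for ReLU and its powers [4, 21]. Density in $L^p(\mathbb R^d)$ at bounded width is known for ReLU [9, 14, 18], and the minimum width is $\max\{d+1,D\}$ [18]. For ELU and leaky ReLU the minimum $L^p$ width has been determined on compact domains [8]. Results for general activations on unbounded domains concern the uniform norm [16] or bounded weights [15], and they give no control of supports. These works leave the following question open.

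**Problem 1.2 (Upgrading with Neurons).** For which activations can the local $L^p$-UAP be upgraded to the strict $L^p$-UAP by ordinary neurons, and at what cost?

Our answer replaces the architope by
$$x\longmapsto\big(\lambda\,G(x/r,f_j(x))\big)_{j=1}^D,\tag{1}$$
where $f$ is a single member of $\mathcal F$, $\lambda$ and $r$ are positive numbers, and $G$ is a fixed continuous function. We characterize the activations from which $G$ can be built.

### Notation

We write $Q_r=[-r,r]^d$, and $\|\cdot\|$ is the Euclidean norm. The spaces $C_c$ and $C_0$ consist of the continuous functions that have compact support and that vanish at infinity, respectively.

For $\sigma\in C(\mathbb R)$, a *$\sigma$-network of depth $J\ge1$* is a map $A_J\circ\sigma\circ A_{J-1}\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. Thus depth counts hidden layers, and there are no skip connections. The *width* is the size of the largest hidden layer. Networks can be composed, and networks of equal depth can be added.

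### Contributions

Theorem 3.1 strengthens the main theorem of [10]. It assumes only almost-everywhere approximation, uses one model, preserves continuity, and gives sequential density for all $p$ at once.

Our principal result, Theorem 3.3, solves Problem 1.2 for every continuous activation, with no assumption of smoothness, monotonicity or growth. It shows that the transform can be built from $\sigma$-neurons exactly when $\sigma$-networks do not need it. It also shows that the global and strict UAPs, which differ for general classes, coincide for deep networks.

Theorems 3.6 and 3.7 and Corollary 3.8 quantify the cost. Approximation rates survive the upgrade, and we find the optimal width and depth for broad families of activations. This removes the pooling layers, the piecewise linearity and the restrictions on $d$ and $p$ from [11]. Theorem 3.10 gives a sharp threshold for common analytic activations.

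### Organization of Paper

Section 2 defines gates and recalls the strict topology. Section 3 states the results and their applications, and Section 4 concludes. Background results and proofs are in the appendix.

## 2 Preliminaries

**Assumption 2.1 (Reference Measure).** The measure $\mu$ is a Radon measure on $\mathbb R^d$, that is, a Borel measure finite on compact sets.

**Definition 2.2 (The Gated Upgrade).** A *gate* is a bounded continuous function $G:\mathbb R^d\times\mathbb R\to\mathbb R$ such that

1. $G(x,y)=0$ whenever $x\notin Q_1$ or $y=0$;
2. $G(0,\cdot)$ takes both positive and negative values.

For $\mathcal F\subseteq C(\mathbb R^d,\mathbb R^D)$, the *gated upgrade* $\mathcal F^G$ is the set of all functions (1) with $f\in\mathcal F$ and $\lambda,r>0$.

One example is $G(x,y)=(1-\|x\|)_+\tanh y$. Like the architope upgrade, the map $\mathcal F\mapsto\mathcal F^G$ preserves inclusions.

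**Definition 2.3 (Localizing Activations).** Let $\sigma\in C(\mathbb R)$.

- A *peak* is a bounded $\sigma$-network $\beta:\mathbb R\to\mathbb R$ with $\limsup_{|t|\to\infty}\beta(t)<\sup\beta$.
- A *plateau* is a non-constant $\sigma$-network $\rho:\mathbb R\to\mathbb R$ that is constant on some non-empty open interval.

We call $\sigma$ *localizing* if it has both a peak and a plateau.

The two conditions are independent. The activation $\tanh$ has the peak $\tanh(t+1)-\tanh t$, but no plateau, by analyticity. A periodic triangle wave has a plateau, but no peak, because all its networks are almost periodic.

### 2.1 Strict $L^p$-Universality

Let $L^p_\mu(Q_r)$ be the subspace of $L^p_\mu(\mathbb R^d,\mathbb R^D)$ of functions vanishing outside $Q_r$, and let $L^p_{\mu,c}=\bigcup_rL^p_\mu(Q_r)$. Let $\tau_\infty$ be the family of subsets of $L^p_{\mu,c}$ whose intersection with each $L^p_\mu(Q_r)$ is open there.

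**Definition 2.4 (Strict $L^p$-Spaces [10]).** The space $L^p_{\mu,\mathrm{strict}}$ is the set $L^p_{\mu,\mathrm{loc}}$ with the topology generated by $\tau_\infty$, the open subsets of $L^p_\mu$, and the open subsets of $L^p_{\mu,\mathrm{loc}}$. A class has the *strict $L^p$-UAP* if it is dense in this space for every absolutely continuous Radon measure $\mu$.

In [10], $\mu$ is $\sigma$-finite, and finite unions of compact cells of finite measure take the place of cubes. The proofs there use that every compact set is covered, up to a null set, by finitely many cells. Under that condition $\mu$ is Radon and the topology is the one above.

**Proposition 2.5 (A Density Test).** Let $\mathcal A\subseteq L^p_{\mu,\mathrm{loc}}$.

1. Suppose that for each $R$ there is an $r$ such that the norm closure of $\mathcal A\cap L^p_\mu(Q_r)$ contains all continuous functions supported in $Q_R$, or contains all simple functions supported in $Q_R$. Then $\mathcal A$ is sequentially dense in $L^p_{\mu,\mathrm{strict}}$.
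2. If $\mathcal A$ is dense in $L^p_{\mu,\mathrm{strict}}$, then $\mathcal A\cap L^p_{\mu,c}$ is dense in $L^p_\mu$.

Part 2 shows that the strict UAP implies the global UAP.

## 3 Main Results

### 3.1 One Model and One Gate Suffice

**Theorem 3.1 (Gated Upgrades are Strictly Universal).** Let $\mathcal F\subseteq C(\mathbb R^d,\mathbb R^D)$. Suppose that, on each cube, every bounded Borel function is the $\mu$-a.e. limit of a sequence in $\mathcal F$. Then $\mathcal F^G$ is sequentially dense in $L^p_{\mu,\mathrm{strict}}$ for every gate $G$ and every $p\in[1,\infty)$.

The hypothesis holds for every absolutely continuous $\mu$ if $\mathcal F$ has the local $L^q$-UAP for some $q$. It holds for every Radon measure if $\mathcal F$ is dense in $C(\mathbb R^d,\mathbb R^D)$. It also covers classes that the architope cannot upgrade.

**Example 3.2.** Let $D=1$, let $\mu$ be Lebesgue measure, and let $(g_n)$ be dense in $C(\mathbb R^d)$. Put $f_n=g_n+s_n$, where $s_n$ is continuous, is supported in $Q_{1/n}$, and has $\|s_n\|_{L^1}\ge n(1+\|g_n\|_{L^1(Q_1)})$. Since the supports shrink to a point, $\mathcal F=\{f_n\}$ satisfies the hypothesis of Theorem 3.1.

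If $\lambda_jf_{n_j}$ converges in $L^1(Q_1)$ with $n_j\to\infty$, then $\|\lambda_jg_{n_j}\|_{L^1(Q_1)}\to0$, so the limit is zero. The closure of $\mathbb R\mathcal F$ in $L^1(Q_1)$ is therefore a countable union of lines. Hence architopes with $K_1=Q_1$ are not even dense in $L^p_{\mathrm{loc}}$.

### 3.2 The Activations That Implement the Upgrade

**Theorem 3.3 (The Upgrading Dichotomy).** Let $\sigma\in C(\mathbb R)$ and $d,D\ge1$.

**(I)** Suppose that $\sigma$ has a peak of depth $J_1$ with $n_1$ neurons and a plateau of depth $J_2$ with $n_2$ neurons. Then the following hold.

- (a) Some gate is a $\sigma$-network of depth $J_1+J_2$ with $(d+1)n_1+2n_2$ neurons.
- (b) For every open $U\subseteq\mathbb R^d$, every $h\in C_c(U,\mathbb R^D)$ is a uniform limit of $\sigma$-networks of depth $J_1+J_2$ supported in a common compact subset of $U$.
- (c) The $\sigma$-networks of depth $J_1+J_2$ are sequentially dense in $L^p_{\mu,\mathrm{strict}}$ for every $p$ and every Radon measure $\mu$.

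**(II)** Suppose that $\sigma$ is not localizing. Then there are an absolutely continuous Radon measure $\mu$ and a class $\mathcal F\subseteq C(\mathbb R^d,\mathbb R^D)$, having the local $L^p$-UAP for every $p$, with the following property. For all $p$, all $m\ge0$, all $f^1,\dots,f^m\in\mathcal F$ and every $\sigma$-network $N:\mathbb R^{d+mD}\to\mathbb R^D$, the function
$$x\mapsto N\big(x,f^1(x),\dots,f^m(x)\big)$$
belongs to $L^p_\mu$ only if it vanishes identically.

In case (I), one small network upgrades every class with the local UAP. In case (II), some such class cannot be upgraded by networks of any size acting on any number of its members.

**Corollary 3.4 (Global and Strict Universality Coincide).** For $\sigma\in C(\mathbb R)$ and any $d,D,p$, the following are equivalent:

1. $\sigma$ is localizing;
2. some gate is a $\sigma$-network;
3. the $\sigma$-networks have the strict $L^p$-UAP;
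4. the $\sigma$-networks are dense in $L^p_{\mu,\mathrm{strict}}$ when $\mu$ is Lebesgue measure;
5. the $\sigma$-networks have the global $L^p$-UAP.

For general classes, 5 does not imply 3. The class of all real analytic functions has the global UAP by Whitney's approximation theorem [22], yet has no nonzero member of compact support.

**Remark 3.5 (Non-Analyticity is Not Enough).** Consider the continuous activations with limits $0$ at $-\infty$ and $1$ at $+\infty$, under the uniform metric. Let $E_n$ be the set of those admitting a univariate network that equals $1$ at $0$, vanishes outside $[-n,n]$, and has at most $n$ neurons and parameters in $[-n,n]$.

Each $E_n$ is closed, by compactness of the parameter sets. It misses the analytic activations, which are dense by Gaussian smoothing. By (I)(b), every localizing activation lies in some $E_n$. So a Baire-generic sigmoid falls under case (II), although it is nowhere differentiable.

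### 3.3 The Cost of the Upgrade

For locally Lipschitz activations, the overhead can be made independent of the accuracy.

**Theorem 3.6 (The Upgrade Preserves Rates).** Let $\sigma$ be locally Lipschitz and localizing. There are constants $C$ and $J_0$, depending only on $\sigma$, with the following property. For every compact subset $K$ of a bounded open set $U\subset\mathbb R^d$ there is a $W_0$ such that, for every $\eta>0$ and every $\sigma$-network $f:\mathbb R^d\to\mathbb R^D$ of depth $J$ and width $W$, there is a $\sigma$-network $\hat f$ satisfying:

1. $\hat f$ has depth $\max\{J,J_0\}+1$ and width at most $\max\{W,2D\}+W_0$;
2. $\hat f$ vanishes outside $U$;
3. $\|\hat f-h\|\le C\|f-h\|+\eta$ pointwise on $U$, for every $h$ vanishing outside $K$.

Consequently, any uniform or $L^p$ rate in terms of width and depth on $U$ yields the same rate on $\mathbb R^d$, up to this overhead, with supports in $U$.

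**Theorem 3.7 (Optimal Width).** Let $\sigma\in C(\mathbb R)$ be nondecreasing and affine on some half-line. Suppose that there are $\alpha_-\ne\alpha_+$ such that $\sigma(t)-\alpha_\pm t$ is bounded on $\{\pm t\ge0\}$. Then the $\sigma$-networks of width at most $W$ have the strict $L^p$-UAP if and only if $W\ge\max\{d+1,D\}$.

This covers ReLU, leaky ReLU, ELU and SELU. The same number was found in [18] for ReLU and the Lebesgue $L^p$ norm.

### 3.4 Applications

#### 3.4.1 Non-Analytic Activations

For a large family of activations the criterion becomes explicit.

**Corollary 3.8 (Two Hidden Layers).** Let $\sigma\in C(\mathbb R)$. Suppose that, for some monic real polynomial $P$, the distribution $P(d/dt)\sigma$

- vanishes on some non-empty open interval, and
- outside a compact set is a continuous function tending to $0$ at $\pm\infty$.

Then the $\sigma$-networks of depth two have the strict $L^p$-UAP if and only if $\sigma$ is not real analytic. For $d\ge2$, depth one never suffices.

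Taking $P(z)=z^2$ covers leaky ReLU, ELU, SELU, hard-tanh and hard-swish. Higher powers cover $t_+^\alpha$ for every real $\alpha>0$ and all non-polynomial continuous splines with finitely many knots.

Depth two also suffices for softsign, $\sigma(t)=t/(1+|t|)$, by Theorem 3.3. Indeed, $\sigma(t+1)-\sigma(t)$ is a peak, while $2\sigma(2t+1)-\sigma(t)$ equals $1$ for $t\ge0$ and tends to $-1$ at $-\infty$.

#### 3.4.2 Analytic Activations

Analytic activations fall under case (II), so their networks fail to be dense for some measure. We locate this failure exactly among increasing radial weights.

**Definition 3.9.** Let $\kappa\in\{1,2\}$ and $\ell(z)=\operatorname{Re}z-(\kappa-1)|\operatorname{Im}z|$. A non-affine real analytic $\sigma$ has *type $\kappa$* if, for some $T_0>0$ and each sign, $t\mapsto\sigma(\pm t)$ extends holomorphically from $(T_0,\infty)$ to $\{\ell>T_0\}$ and there satisfies
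$$|\sigma(\pm z)-a_\pm z-b_\pm|\le C|z|^Me^{-c\,\ell(z)^\kappa},$$
with $a_\pm,b_\pm\in\mathbb R$ and $C,M,c>0$.

The logistic function, tanh, softplus and SiLU have type $1$, because $1/(1+e^z)$ and $\log(1+e^{-z})$ are $O(e^{-\operatorname{Re}z})$ on $\operatorname{Re}z>1$. The error function and GELU have type $2$. Indeed, the Gaussian distribution function satisfies $1-\Phi(z)=(2\pi)^{-1/2}\int_0^\infty e^{-(z+s)^2/2}ds$, so $|1-\Phi(z)|\le e^{-\ell(z)^2/2}$ when $\ell(z)>0$.

**Theorem 3.10 (When a Transform is Necessary).** Let $\sigma$ have type $\kappa$. Let $d\mu=w(\|x\|)\,dx$, where $w:[0,\infty)\to(0,\infty)$ is nondecreasing.

1. If $\log w(t)=O(t^\kappa)$ as $t\to\infty$, then the $\sigma$-networks of depth two that lie in $L^p_\mu$ are dense in $L^p_\mu$.
2. Otherwise no nonzero $\sigma$-network, of any depth, lies in $L^p_\mu$.

A single non-analytic neuron removes the obstruction.

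**Corollary 3.11.** If $\sigma$ has a peak, then some gate is computed, with skip connections, by $O(d)$ $\sigma$-neurons and one ReLU neuron. That neuron depends only on $x$, so all $D$ outputs can share it.

## 4 Conclusion

The partition and the many sub-models of the architope can be replaced by one fixed gate. Ordinary neurons can form this gate exactly when the activation has a peak and a plateau, and in that case the networks are already strictly universal.

For an arbitrary activation, our criterion concerns univariate networks. We have reduced it to a regularity condition on $\sigma$ only in the setting of Corollary 3.8. We also do not know whether there is a depth bound valid for all localizing activations.

## Appendix

## A Background

Besides standard real analysis, we use four results.

**(A1) Titchmarsh's theorem** [6, Theorem 4.3.3]. If $u,v$ are nonzero compactly supported distributions on $\mathbb R$, then $u*v\neq0$ and $\min\operatorname{supp}(u*v)=\min\operatorname{supp}u+\min\operatorname{supp}v$.

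**(A2) Narrow uniform approximation** [5, Theorem 1]. ReLU networks of width $d+1$ are dense in $C(Q_R,\mathbb R)$.

**(A3) Narrow approximation of curves** [18, Theorem 1]. ReLU networks of width $\max\{2,D\}$ approximate every element of $L^p(\mathbb R,\mathbb R^D)$ in norm.

**(A4) Extended maximum principle** [19, Section 3.6]. Let $u$ be subharmonic and bounded above on a domain contained in a half-plane. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.

## B Proofs

### B.1 Proof from Section 2

**Proof of Proposition 2.5.** *Part 1.* Every element of $L^p_\mu(Q_R)$ is a norm limit of continuous functions, and of simple functions, supported in $Q_{R+1}$. So each $h\in L^p_{\mu,c}$ is the norm limit of a sequence in $\mathcal A$ lying in a single space $L^p_\mu(Q_r)$. This sequence converges in all three generating topologies, hence strictly.

If $h\notin L^p_{\mu,c}$, no member of $\tau_\infty$ contains $h$. Choose $h_n\in\mathcal A\cap L^p_{\mu,c}$ within $1/n$ of $hI_{Q_n}$ in norm. Then $h_n\to h$ locally, and also in norm if $h\in L^p_\mu$. If $h\notin L^p_\mu$, no open subset of $L^p_\mu$ contains $h$. So the sequence eventually lies in every generating set containing $h$.

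*Part 2.* The intersection of $L^p_{\mu,c}$ with an open ball of $L^p_\mu$ is non-empty and strictly open, so it meets $\mathcal A$. ∎

### B.2 Proofs for Sections 3.1 and 3.2

**Proof of Theorem 3.1.** Choose $y_\pm$ and $\delta\in(0,1)$ such that $\pm G(x,y_\pm)\ge\delta$ for $x\in Q_\delta$. Let $I$ be the closed interval with endpoints $y_\pm$. Given $R$, put $r=R/\delta$. Let $h$ be continuous and supported in $Q_R$, and take $\lambda>\sup\|h\|/\delta$.

For $x\in Q_R$, the intermediate value theorem shows that the equation $\lambda G(x/r,y)=h_j(x)$ has a solution $y\in I$. Let $y_j(x)$ be the least one. The set of solutions $(x,y)$ is compact, so $y_j$ is lower semicontinuous. Set $y_j=0$ on $Q_r\setminus Q_R$. Then $y_j$ is a bounded Borel function, and
$$\lambda G(x/r,y_j(x))=h_j(x)\qquad(x\in Q_r).$$

Choose $f^n\in\mathcal F$ converging to $(y_1,\dots,y_D)$ $\mu$-a.e. on $Q_r$. The functions $(\lambda G(x/r,f^n_j(x)))_j$ are uniformly bounded, vanish outside $Q_r$, and converge $\mu$-a.e. to $h$. Dominated convergence and Proposition 2.5 finish the proof. ∎

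**Proof of Theorem 3.3(I).** Thresholding a sum of univariate bumps is a classical way to localize a network [2, 4]. Here the peak supplies the bumps and the plateau supplies the threshold.

*Normalization.* A peak $\beta$ attains its supremum, and we may assume it does so at $0$. For large $A$, the network $q_0(t)=A(\beta(0)-\beta(At))$ satisfies
$$q_0(0)=0,\qquad 0\le q_0\le M,\qquad q_0(t)\ge1\ \text{ for }|t|\ge1,$$
for some $M\ge1$. Put $q(x)=M\sum_{i=1}^dq_0(x_i)$. Then $q(0)=0$ and $0\le q\le dM^2$, and $q\ge M$ outside $Q_1$.

After subtracting a constant, the plateau $\rho$ vanishes on a maximal non-degenerate interval. This interval has a finite endpoint, since $\rho$ is non-constant. By an affine change of variable, we may assume that $\rho=0$ on $[-dM^2,0]$ and that $\rho$ does not vanish identically on any interval $[0,\varepsilon]$.

*(a)* The range of $q_0$ contains $[0,1]$, and $\rho([0,1])$ is a non-degenerate interval. Choose $y_0$ with $\rho(q_0(y_0))$ in the interior of that interval, and set
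$$G(x,y)=\rho\big(q_0(y_0+y)-q(x)\big)-\rho\big(q_0(y_0)-q(x)\big).$$
This is a bounded network of the stated depth and size. It vanishes when $y=0$. It also vanishes when $x\notin Q_1$, because both arguments of $\rho$ then lie in $[-dM^2,0]$. By the choice of $y_0$, the function $G(0,\cdot)$ takes both signs.

*(b)* For $s\in[0,1]$, the network $\psi_s(x)=\rho(s-q(x))$ has depth $J_1+J_2$ and is supported in $Q_1$. We need a value of $s$ for which its integral is nonzero. Let $\nu$ be the image under $q$ of Lebesgue measure on $Q_1$. Then
$$\int\psi_s\,dx=\big((\rho I_{[0,1]})*\nu\big)(s)\qquad(0\le s\le1).$$
The supports of both factors have minimum $0$. By (A1), so does the support of their convolution. Hence some $\psi_s$ has nonzero integral. Let $\psi$ be its multiple with integral one.

We now use the usual mollification argument [4, 17]. Put $\psi^\varepsilon=\varepsilon^{-d}\psi(\cdot/\varepsilon)$. Then $h*\psi^\varepsilon\to h$ uniformly as $\varepsilon\to0$. For fixed $\varepsilon$, the finite Riemann sums
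$$\sum_{z\in\eta\mathbb Z^d}\eta^d\,h(z)\,\psi^\varepsilon(x-z)$$
converge uniformly to $h*\psi^\varepsilon$ as $\eta\to0$. They are networks of depth $J_1+J_2$ supported in $\operatorname{supp}h+Q_\varepsilon$, which lies in $U$ for small $\varepsilon$.

*(c)* This follows from (b) and Proposition 2.5. ∎

The negative half uses that networks form a countable union of compact families. Diagonal arguments of a related kind give lower bounds on approximation rates in [1].

**Lemma B.1.** Suppose that $\sigma$ is not localizing.

1. No nonzero $\sigma$-network $\mathbb R^d\to\mathbb R^D$ has compact support.
2. There are disjoint shells $S_n=\{R_n\le\|x\|_\infty\le R_n'\}$ with $R_n\ge n$, and an absolutely continuous Radon measure $\mu$, such that every nonzero $\sigma$-network $f:\mathbb R^d\to\mathbb R^D$ and every $p$ satisfy $\int_{S_n}\|f\|^pd\mu\ge1$ for all large $n$.

**Proof.** Suppose that $f\ne0$ has compact support. Restrict one of its coordinates to a line on which that coordinate is not identically zero. Up to sign, the result is both a peak and a plateau. This proves part 1.

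Let $C_n$ be the set of networks $f$ with at most $n$ neurons, parameters in $[-n,n]$, and $\max_{Q_n}\|f\|\ge1/n$. Networks depend continuously on their parameters, so $C_n$ is compact in $C(\mathbb R^d,\mathbb R^D)$. These sets increase, and their union is the set of nonzero networks.

Construct the shells inductively, choosing $R_n\ge n$ beyond the previous shell. By part 1, the open sets
$$\big\{f:\ f\not\equiv0\text{ on }\{R_n\le\|x\|_\infty\le R'\}\big\},\qquad R'\ge R_n+1,$$
cover $C_n$. They increase with $R'$, so one of them contains $C_n$. Let $R'_n$ be the corresponding value.

The Lebesgue mean of $\|f\|$ over $S_n$ is continuous and positive on $C_n$. It is therefore bounded below there by some $\delta_n\in(0,1)$. Let $\mu$ have density $\delta_n^{-n}$ on $S_n$ and density $1$ elsewhere. Each shell has volume at least one. So for $f\in C_n$ and $n\ge p$, Jensen's inequality gives $\int_{S_n}\|f\|^pd\mu\ge\delta_n^{p-n}\ge1$. ∎

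**Proof of Theorem 3.3(II).** Take $\mu$ and $S_n$ from Lemma B.1. Let $(g^i)$ be a sequence that lists, infinitely often, each member of a countable uniformly dense subset of $C_c(\mathbb R^d,\mathbb R^D)$. Put $B_i=[-b_i,b_i]^D$ with $b_i=1+\sup\|g^i\|$. Let $Y$ be a countable dense subset of $\prod_iB_i$, and let $y_n=(y_n^i)_i$ be a sequence listing each point of $Y$ infinitely often.

By Tietze's theorem there are continuous maps $f^i:\mathbb R^d\to B_i$ with
$$f^i=g^i\ \text{ on }Q_i,\qquad f^i=y_n^i\ \text{ on }S_n\quad(n>i).$$
Let $\mathcal F=\{f^i:i\ge1\}$. Each listed function $g$ is the bounded pointwise limit of those $f^i$ for which $g^i=g$. By dominated convergence, $\mathcal F$ has the local $L^p$-UAP for every $p$.

Merging repeated inputs and adding unused ones, it suffices to consider $F(x)=N(x,f^1(x),\dots,f^m(x))$ for the first $m$ members of $\mathcal F$. Suppose that $F\in L^p_\mu$, and fix $y\in Y$. On infinitely many shells, $F$ coincides with the $\sigma$-network $N(\cdot,y^1,\dots,y^m)$. By Lemma B.1, this network is identically zero. By continuity, $N$ vanishes on $\mathbb R^d\times B_1\times\dots\times B_m$. Hence $F\equiv0$. ∎

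**Proof of Corollary 3.4.** Theorem 3.3(I) shows that 1 implies 2 and 3. Statement 3 implies 4, and it implies 5 by Proposition 2.5. Each of 2 and 4 provides a nonzero compactly supported network, and so implies 1 by Lemma B.1. Finally, 5 implies 1 by Theorem 3.3(II) with $m=0$. ∎

### B.3 Proofs for Section 3.3

**Proof of Theorem 3.6.** *A mask.* After affine changes of its input and output, a plateau satisfies $\rho(0)=0$ and $\rho=1$ on $[1-\delta,1+\delta]$, for some $\delta\in(0,1)$. By Theorem 3.3(I)(b), some network $g$ supported in $U$ is uniformly within $\delta$ of a $[0,1]$-valued function that equals $1$ on $K$.

The network $\chi=\rho\circ g$ equals $1$ on $K$ and $0$ outside $U$. It satisfies $|\chi|\le B:=\max_{[-1,2]}|\rho|$. Its depth $J_0$ depends only on $\sigma$. Let $W_0$ be its width.

*Equalizing depths.* Since $\sigma$ is locally Lipschitz and not affine, it has points of differentiability $a,b$ with $\sigma'(a)\ne\sigma'(b)$ and $\sigma'(b)\ne0$. The single neuron
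$$s\mapsto\frac{\sigma(b+\varepsilon s)-\sigma(b)}{\sigma(b+\varepsilon)-\sigma(b)}$$
fixes $0$ and $1$, and tends locally uniformly to the identity as $\varepsilon\to0$. By appending such neurons, we bring $f$ and $\chi$ to the common depth $\max\{J,J_0\}$. This changes $f$ arbitrarily little on $U$. The mask keeps its values on $K$ and outside $U$, and we may keep $|\chi|\le B+1$.

*The last layer.* Define
$$\Pi_\varepsilon(s,y)=\frac{\sigma(a+(b-a)s+\varepsilon y)-\sigma(a+(b-a)s)-\sigma(a+\varepsilon y)+\sigma(a)}{\varepsilon\,(\sigma'(b)-\sigma'(a))}.$$
Then $\Pi_\varepsilon(0,y)=0$ for all $y$, and $\Pi_\varepsilon(1,y)\to y$ locally uniformly as $\varepsilon\to0$. The local Lipschitz bound gives a constant $C\ge1$, depending only on $\sigma$, such that $|\Pi_\varepsilon(s,y)|\le C|y|$ whenever $|s|\le B+1$ and $|\varepsilon y|\le1$.

Set $\hat f_j=\Pi_\varepsilon(\chi,f_j)$. The new layer has $2D+1$ neurons, which gives property 1. Property 2 is immediate. Since $f$ is bounded on $U$, for small $\varepsilon$ the network $\hat f$ is as close to $f$ on $K$ as we wish. On $U\setminus K$ we have $\|\hat f\|\le C\|f\|$ and $h=0$. This gives property 3. ∎

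**Proof of Theorem 3.7.** We follow the encoder–decoder scheme of [18], adding two clipping steps that make the support exactly compact.

*Reduction.* Replacing $\sigma$ by a positive multiple of $\sigma(t)$ or of $-\sigma(-t)$ does not change the networks. So we may assume that $\sigma_n(t)=\sigma(nt)/n$ converges uniformly on $\mathbb R$ to $\Lambda(t)=\max\{t,\alpha t\}$, with $0\le\alpha<1$.

Since $\Lambda$ is Lipschitz, every $\Lambda$-network is a uniform limit of $\sigma$-networks of the same width. The iterates of $\Lambda$ tend locally uniformly to ReLU. So every ReLU network is a locally uniform limit of $\Lambda$-networks of the same width.

*Clipping the input.* We have
$$c_R(t):=\max\{-R,\min\{t,R\}\}=\frac{\Lambda(t+R)-\Lambda(t-R)-(1+\alpha)R}{1-\alpha}.\tag{2}$$
The neuron $\iota(t)=\Lambda(t+R)-R$ satisfies $c_R\circ\iota=\iota\circ c_R=c_R$. In layer $i$, apply $c_R$ to the $i$-th coordinate and $\iota$ to the others. This realizes the coordinatewise clipping $\mathbb R^d\to Q_R$ as a $\Lambda$-network of width $d+1$.

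A continuous $g:\mathbb R^d\to\mathbb R$ that is constant outside a compact set is unchanged by this clipping when $R$ is large. By (A2), every such $g$ is a uniform limit on $\mathbb R^d$ of $\sigma$-networks $g_n$ of width $d+1$.

*Clipping the code.* Let $\gamma_n$ be the right-hand side of (2) with $R=1$ and with $\sigma_n$ in place of $\Lambda$. Then $\gamma_n\to c_1$ uniformly. Since $\sigma$ is affine on a half-line, for large $n$ the function $\gamma_n$ is constant on $(-\infty,-2]$ or on $[2,\infty)$. Replacing $\gamma_n(t)$ by $-\gamma_n(-t)$ if necessary, we assume the former.

*Sufficiency.* Let $h=\sum_{j=1}^Nv_jI_{A_j}$, with disjoint Borel sets $A_j\subseteq Q_R$. Put $v_0=0$ and fix $\varepsilon>0$. Apply (A3) to a step function taking the values $v_0,\dots,v_N$ in order, and rescale the variable. We obtain a ReLU network $\Gamma$ of width $\max\{2,D\}$ and points $-1=t_0<\dots<t_N\le1$ with $\|\Gamma(t_j)-v_j\|<\varepsilon$.

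By Lusin's theorem there is a continuous $g:\mathbb R^d\to[-3,1]$, equal to $-3$ outside $Q_{R+1}$, with the following property. Outside a set of arbitrarily small $\mu$-measure, $g=t_j$ on $A_j$ and $g=-3$ off $\bigcup_jA_j$. Put $F=\Gamma\circ c_1\circ g-\Gamma(-1)$. This function is supported in $Q_{R+1}$, is bounded independently of the exceptional set, and is within $2\varepsilon$ of $h$ off that set. So $F$ can be made arbitrarily close to $h$ in $L^p_\mu$.

Choose $\sigma$-networks $\Gamma_n$ of width $\max\{2,D\}$ converging locally uniformly to $\Gamma$. The networks
$$F_n=\Gamma_n\circ\gamma_n\circ g_n-\Gamma_n(\gamma_n(-2))$$
have width at most $\max\{d+1,D\}$ and converge uniformly to $F$. For large $n$ we have $g_n\le-2$ outside $Q_{R+1}$, so $F_n$ vanishes there. Proposition 2.5 now applies.

*Necessity.* Let $\mu$ be Lebesgue measure. For $W\le d$ we use the familiar level-set obstruction [5, 23]. Pad each hidden layer to $d$ neurons, perturb the hidden matrices to be invertible, and replace $\sigma(t)$ by $\sigma(t)+\varepsilon t$. This exhibits each output coordinate as a locally uniform limit of functions $L\circ H$, with $L$ affine and $H$ a homeomorphism of $\mathbb R^d$. The maximum of $|L\circ H|$ over a cube is attained on its boundary, and this property passes to the limit. So every compactly supported network is zero.

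If $W<D$, a compactly supported network $f$ takes values in a proper linear subspace, so $u\cdot f=0$ for some unit vector $u$. Let $e_1,\dots,e_D$ be the standard basis, and let $A_1,\dots,A_D$ be disjoint sets of volume one. Then $\|f-\sum_je_jI_{A_j}\|_{L^p}\ge\max_j|u_j|\ge D^{-1/2}$. In both cases Proposition 2.5 excludes strict density. ∎

### B.4 Proofs for Section 3.4

**Proof of Corollary 3.8.** If $\sigma$ is analytic, it has no plateau, and Corollary 3.4 applies. Suppose it is not analytic. Then $P(d/dt)\sigma\ne0$, since solutions of the homogeneous equation are analytic.

We use the difference operator associated with exponential B-splines [20]. Let $\lambda_1,\dots,\lambda_m$ be the roots of $P$, with multiplicity, and let $T_\delta u=u(\cdot+\delta)$. Put
$$\beta_\delta=\prod_{i=1}^m\big(T_\delta-e^{\lambda_i\delta}\big)\sigma.$$
Non-real roots occur in conjugate pairs, so $\beta_\delta$ is a real network of depth one. In the sense of distributions,
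$$(T_\delta-e^{\lambda\delta})u=\int_0^\delta e^{\lambda(\delta-s)}\,T_s(u'-\lambda u)\,ds.$$
Thus $\beta_\delta$ is the convolution of $P(d/dt)\sigma$ with a finite measure supported in $[-m\delta,0]$. Also, $\delta^{-m}\beta_\delta\to P(d/dt)\sigma$ in distributions as $\delta\downarrow0$.

For small $\delta$, it follows that $\beta_\delta$ is nonzero, belongs to $C_0(\mathbb R)$, and vanishes on an interval. Up to sign, it is both a peak and a plateau. Theorem 3.3 gives depth two.

The failure of depth one is well known; compare [2, 16, 21]. If $f=c_0+\sum_ic_i\sigma(a_i\cdot x+b_i)$ and $d\ge2$, choose nonzero vectors $v_i\perp a_i$. The product of the difference operators $u\mapsto u(\cdot+v_i)-u$ annihilates $f$. Each of these operators is injective on $C_c(\mathbb R^d)$, so $f$ has compact support only if $f=0$. ∎

**Proof of Theorem 3.10.** It suffices to treat $D=1$.

*Part 1.* Since $\sigma$ is not affine, some second difference $\sigma(t+\delta)-2\sigma(t)+\sigma(t-\delta)$ is not identically zero. It is $O(e^{-c'|t|^\kappa})$ for some $c'>0$. Rescaling $t$ makes $c'$ as large as we wish. So there is a nonzero network $\beta\in C_0(\mathbb R)$ of depth one such that
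$$B_z(x)=\prod_{i=1}^d\beta(x_i-z_i)\in L^p_\mu\qquad(z\in\mathbb R^d).$$
Let $\mathcal B$ be the non-unital algebra generated by the $B_z$. Let $V$ be the closure of the space of depth-two networks in $L^p_\mu$.

Each monomial in $\mathcal B$ is a product $u_1\cdots u_k\in L^p_\mu$ of bounded depth-one networks. The activation is non-affine and grows at most linearly, so it is not a polynomial, and $\sigma^{(k)}(b)\ne0$ for some $b$. We use a variant of the multiplication gadget of [13]:
$$\varepsilon^{-k}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\sigma\Big(b+\varepsilon\sum_{i\in S}u_i\Big)=u_1\cdots u_k\int_{[0,1]^k}\sigma^{(k)}\Big(b+\varepsilon\sum_is_iu_i\Big)ds.$$
The left side is a network of depth two. The integral on the right tends to $\sigma^{(k)}(b)$ uniformly in $x$ as $\varepsilon\to0$. Hence $\mathcal B\subseteq V$.

The functions $B_z$ have no common zero. They separate points, because the nonzero function $B_0\in C_0(\mathbb R^d)$ has no nonzero period. By Stone–Weierstrass, $\mathcal B$ is dense in $C_0(\mathbb R^d)$.

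Given $h\in C_c(\mathbb R^d)$, choose a finite sum $A=\sum_jB_{z_j}^2$ that is positive on $\operatorname{supp}h$. Choose $P_n\in\mathcal B$ converging uniformly to $h/A$, extended by zero. Since $A\in L^p_\mu$, we have $AP_n\to h$ in $L^p_\mu$. Thus $V=L^p_\mu$.

*Part 2.* Suppose that a nonzero network $f$ lies in $L^p_\mu$. Using polar coordinates, choose a unit vector $\theta$ such that the analytic function $g(t)=f(t\theta)$ is not identically zero and
$$E:=\int_1^\infty|g|^pw\,dt<\infty.$$

*Holomorphic extension.* For $T\ge1$ put $\Omega_T=\{z:\ell(z)>T,\ |z|<4\ell(z)^2\}$. We claim that every univariate network $u$ extends holomorphically from $(T,\infty)$ to $\Omega_T$ for some $T$, and that
$$u(z)=az+b+o(1)\quad\text{uniformly as }\ell(z)\to\infty,$$
with $a,b$ real. This property holds for affine functions and is preserved by affine combinations. It remains to pass from $u$ to $\sigma\circ u$.

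If $a=0$, this follows from the analyticity of $\sigma$ at $b$. Otherwise let $\pm$ be the sign of $a$, and put $\zeta=\pm u(z)$. On $\Omega_T$, for large $T$, we have $\ell(\zeta)\ge|a|\ell(z)/2>T_0$ and $|\zeta|=O(\ell(z)^2)$. Definition 3.9 then gives $\sigma(u(z))=a_\pm\zeta+b_\pm+o(1)$. This proves the claim.

Since $g\in L^p(1,\infty)$, its coefficients $a$ and $b$ vanish. Enlarging $T$, we may assume that $|g|\le1$ on $\Omega_T$. Cauchy's estimate shows that $g$ is $1$-Lipschitz for large real $t$.

*Decay on the real axis.* By hypothesis there are $t_n\to\infty$ with $w(t_n)\ge e^{nt_n^\kappa}$. Let $n$ be large and $t\ge t_n$. Then $|g|\ge|g(t)|/2$ on $[t,t+|g(t)|/2]$, so $(|g(t)|/2)^{p+1}w(t_n)\le E$. Hence, for large $n$,
$$\log|g(t)|\le-\frac{n\,t_n^\kappa}{p+2}\qquad(t\ge t_n).\tag{3}$$

*A two-constants argument.* For $\operatorname{Re}s>0$ put $\phi(s)=T+1+s^{1/\kappa}+s^{1/(2\kappa)}$ and $v=|s|^{1/(2\kappa)}$. The function $\ell$ is superadditive, $\ell(s^{1/\kappa})\ge0$, and $\ell(s^{1/(2\kappa)})\ge v/2$. Therefore
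$$\ell(\phi(s))\ge T+1+v/2,\qquad|\phi(s)|\le T+1+v+v^2,$$
which shows that $\phi(s)\in\Omega_T$. So $F=g\circ\phi$ is holomorphic on the right half-plane, and $|F|\le1$.

Put $s_n=t_n^\kappa$. By (3), $\log|F|\le-ns_n/(p+2)$ on $[s_n,\infty)$. The function $\omega_n(s)=\frac2\pi\operatorname{Re}\arcsin(s/s_n)$ is harmonic on the half-plane slit along $[s_n,\infty)$. It takes values in $(0,1)$ and tends to $0$ on the imaginary axis. Apply (A4) to $\log|F|+\frac{ns_n}{p+2}\omega_n$. For real $0<s<s_n$, this gives
$$\log|F(s)|\le-\frac{ns_n}{p+2}\,\omega_n(s)\le-\frac{2ns}{\pi(p+2)}.$$
Letting $n\to\infty$ yields $F=0$ on $(0,\infty)$. Thus $g$ vanishes on a half-line, and hence everywhere. This is a contradiction. ∎

**Proof of Corollary 3.11.** Take $q_0$ and $q$ from the proof of Theorem 3.3(I); their construction uses only a peak. The function $\chi(x)=\operatorname{ReLU}(1-q(x))$ equals $1$ at the origin and vanishes outside $Q_1$.

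Put $u(s,y)=q_0(y+s)-q_0(y)$. Since $u(1,-1)<0<u(1,0)$, there is a $y_0$ with $u(1,y_0)=0$. Then
$$G(x,y)=u(\chi(x),y_0+y)-u(\chi(x),y_0)$$
is bounded, vanishes if $x\notin Q_1$ or $y=0$, and takes both signs at $x=0$. ∎

## References

1. J. M. Almira, P. E. Lopez-de-Teruel, D. J. Romero-López and F. Voigtlaender. Negative results for approximation using single layer and multilayer feedforward neural networks. arXiv:1810.10032.
2. C. K. Chui, X. Li and H. N. Mhaskar. Neural networks for localized approximation. *Math. Comp.* 63 (1994), 607–623.
3. G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2 (1989), 303–314.
4. R. Gribonval, G. Kutyniok, M. Nielsen and F. Voigtlaender. Approximation spaces of deep neural networks. *Constr. Approx.* 55 (2022). arXiv:1905.01208.
5. B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
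6. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd ed., 1990.
7. K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4 (1991), 251–257.
8. N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024. arXiv:2309.10402.
9. P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
10. A. Kratsios and B. Zamanlooy. A canonical transform for strengthening the local $L^p$-type universal approximation property. arXiv:2006.14378.
11. A. Kratsios and B. Zamanlooy. Do ReLU networks have an edge when approximating compactly-supported functions? *TMLR*, 2022. arXiv:2204.11231.
12. M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6 (1993), 861–867.
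13. H. W. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168 (2017), 1223–1247.
14. Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. *NeurIPS*, 2017.
15. A. Neufeld and P. Schmocker. Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759.
16. T. D. H. van Nuland. Noncompact uniform universal approximation. *Neural Networks* 173 (2024), 106181.
17. J. Park and I. W. Sandberg. Universal approximation using radial-basis-function networks. *Neural Computation* 3 (1991), 246–257.
18. S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021. arXiv:2006.08859.
19. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
20. L. L. Schumaker. *Spline Functions: Basic Theory*. Cambridge University Press, 3rd ed., 2007.
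21. M.-X. Wang and Y. Qu. Approximation capabilities of neural networks on unbounded domains. *Neural Networks* 145 (2022). arXiv:1910.09293.
22. H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36 (1934), 63–89.
23. J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.
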